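# Perfectly Balanced Partitioning of the LCS Grid with Doubly Logarithmic Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Gao partitioned the $n\times n$ dependency grid of the longest common subsequence (LCS) recurrence so that $p$ processors finish in time $n^2/p+o(n^2/p)$. Compared with a coarse partition that takes twice as long, theirs has many more pieces and an extra logarithm in its cache bound. We ask how many pieces and barriers perfect balance really needs, when each cell is computed once and takes unit time.

For all $n\ge p\ge2$, we attain the exact optimal time $\lceil n^2/p\rceil+p-1$ with $O(p\log\log(n/p))$ supersteps, by using hyperbolic wavefronts. The algorithm is cache-oblivious, and it removes the extra logarithm when $n/p$ is at least the square of the cache line size. Once $n/p$ exceeds a constant, the superstep count is tight, and even a schedule without barriers needs $\Omega(p^2\log\log(n/p))$ tasks. For every sufficiently large fixed $p$, the least number of supersteps in a time-optimal schedule is $(4p+\Theta(\sqrt p))\ln\ln n$ as $n\to\infty$. For two processors it is $2\log_\phi\ln n+O(1)$, where $\phi$ is the golden ratio.

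## I. Introduction

| Partition | Time | Tasks | Overall cache misses |
|---|---|---|---|
| $p$-way [2] | $2n^2/p+o(n^2/p)$ | $p^2$ | $O(\frac{n^2}{LZ}+\frac{pn}L)$ |
| PACO [1] | $n^2/p+o(n^2/p)$ | $O(p^2n)$ | $O(\min\{\frac{n^2}{LZ}+\frac{pn\log(pZ)}L,\frac{pn\log n}L\})$ |
| **Theorem 1** | $\lceil n^2/p\rceil+p-1$ | $O(p^2\log\log\frac np)$ | $O(\frac{n^2}{LZ}+\frac{pn}L)$ if $\frac np\ge L^2$ |

*Table I. Partitions of the LCS grid, with earlier bounds as stated in [1]. $Z$ is the cache size and $L$ the line size.*

Chowdhury and Ramachandran [2] cut the LCS grid into $p\times p$ squares. Their partition is cache-efficient, but about half of the processor time is lost while the wavefront fills and drains. Tang and Gao [1] recovered this factor with a Processor-Aware but Cache-Oblivious (PACO) algorithm, which keeps halving the squares near the first and last corners. They attributed the extra logarithm in their cache bound to the larger number of pieces. This raises a question that they did not ask: *how few pieces, and how few synchronizations, suffice to keep all processors busy?*

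Two answers are implicit in earlier work. A pipeline of equal rectangles [4], [5], [6] comes within a factor $1+\epsilon$ of $n^2/p$ using about $p/\epsilon$ supersteps. The halving of [1], stopped early, uses about $p\log(1/\epsilon)$. The lower bounds that we know of [7], [8], [9] concern work up to constant factors, so they do not distinguish between these.

**Contributions (Table I):** The answer is doubly logarithmic.

- We give a PACO algorithm with exactly optimal time and $O(p\log\log(n/p))$ supersteps (Theorem 1).
- Let $M=\min\{1/\epsilon,n/p\}$ exceed an absolute constant. Coming within a factor $1+\epsilon$ of the optimal time takes $\Theta(p\log\log M)$ supersteps. Without barriers it takes $\Theta(p^2\log\log M)$ tasks, whatever their shapes (Theorem 2, Corollary 1).
- For fixed large $p$, we determine the leading constant of the superstep count and the order of the second term, which is $\sqrt p$ (Theorem 3). For $p=2$ we determine the count for time-optimal schedules up to an additive constant (Theorem 4).

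All results concern schedules of the grid. They apply to any recurrence with this dependency pattern, but not to LCS algorithms that use a different computation graph.

## II. Models

Throughout, $n\ge p\ge2$. Inside asymptotic notation, $\log\log$ is taken to be at least 1. Constants are absolute, except that those in $O_p$ and $\Theta_p$ may depend on $p$.

**The grid:** A *cell* is a point of $\{1,\dots,n\}^2$. Points are ordered coordinatewise, and $c\wedge c'$ is the coordinatewise minimum. The LCS recurrence computes $X_{x,y}$ from $X_{x-1,y}$, $X_{x,y-1}$ and $X_{x-1,y-1}$, so a cell must follow exactly the cells below it in this order.

An *ideal* is a downward closed set of cells. Each cell of an ideal $D$ has $xy\le|D|$. A *band* is the difference of two nested ideals. Two sets are *independent* if no cell of one is comparable with a cell of the other.

**Schedules:** A *dataflow schedule* partitions the cells into *tasks*. A task of $s$ cells occupies one processor for $s$ consecutive time steps. It may start only after all other tasks containing cells below its own have finished.

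At any time, the finished tasks form an ideal $D$, and each running task together with $D$ forms an ideal. Hence running tasks are independent, and
$$c\wedge c'\in D\quad\text{whenever $c,c'$ lie in different running tasks.}\tag{1}$$

A *superstep schedule*, as in the BSP model [10], runs in rounds separated by barriers, with at most one task per processor in each round. A round lasts as long as its largest task. Reflecting the grid through its center and reversing time turns any schedule into another of the same kind.

**Complexity counting:** The time $T$ counts cell updates only. As in [1], it excludes the cost of computing the partition, which depends only on $n$ and $p$. The *idle time* is $pT-n^2$.

In time step $j$ only the first $j$ columns are reachable, so at most $j$ processors work. The same holds backwards from the end, and $T\ge2n-1$. So the idle time is at least $p(p-1)$, and
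$$T\ge T^*:=\lceil n^2/p\rceil+p-1 .$$
Equality holds exactly when the idle time is less than $p^2$.

Cache misses are counted as in [1], [11]. Each processor has a private ideal cache of size $Z$, at least a sufficiently large constant times $L$, and starts each task with an empty cache. We write $Q^\Sigma_p$ for the total and $Q^{\max}_p$ for the maximum on one processor.

## III. Algorithm Design and Analysis

**General algorithm:** We cover half of the grid by nested regions bounded by hyperbolas, and compute each band between consecutive regions in two supersteps. The other half is the mirror image.

In logarithmic coordinates a hyperbola is a segment. If it has length $\ell$, each of $p$ tasks gets a share $\ell/p$, and the computed area can grow by a factor $e^{\Theta(\ell/p)}$ per superstep. A straight front allows only $1+O(1/p)$.

**Invariant:** Except near the two corners and in one middle step, every superstep has $p$ tasks of exactly equal size.

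### A. Cutting a thin band

A *cone* of a set $B$ consists of a cell $c\in B$ together with either all cells of $B$ above $c$ or all cells of $B$ below $c$.

**Lemma 1.** *Let $B\subseteq[1,r]^2$ be a band of $2ps$ cells whose cones have at most $s$ cells. Then $B$ can be computed in two supersteps, each with $p$ tasks of $s$ cells. In each superstep, the half-perimeters of the tasks' bounding boxes sum to at most $2r$.*

*Proof.* Remove sets $P_1,\dots,P_{2p}$ from $B$ in turn.

- For odd $j$, take the first $s$ remaining cells in order of increasing $x$, then increasing $y$.
- For even $j$, take the first $s$ remaining cells in order of decreasing $y$, then decreasing $x$.

An odd set is downward closed in what remains, and an even set is upward closed.

Suppose $a\in P_j$ and $b\in P_i$ are comparable, with $i\ge j+2$. If $j$ is odd, then $a\le b$. Every $c\in P_{j+1}$ has $x_c\ge x_a$ and $y_c\ge y_b\ge y_a$, so $a$ has a cone of more than $s$ cells. If $j$ is even, then $a\ge b$. Every $c\in P_{j+1}$ has $y_c\le y_a$ and $x_c\le x_b\le x_a$, which gives the same contradiction.

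So only consecutive sets depend on each other, and then the odd set comes first. We run the odd sets in one superstep and the even sets in the next.

Finally, for $a$ and $b$ in sets as above, the removal order gives $x_a\le x_b$ or $y_a\ge y_b$. Being incomparable, they satisfy $x_a<x_b$ and $y_a>y_b$. So bounding boxes in one superstep share no row or column. ∎

### B. Hyperbolic fronts

For $r,m\ge1$ put $\mu=m-1$ and $A=r^2/m$, and define
$$F(x,y)=\frac{x+y}r+\frac{\mu xy}{r^2},\qquad K(r,m)=\{(x,y)\in\mathbb R_{\ge0}^2:F\le1\}.$$
Equivalently,
$$K(r,m)=\{(x,y)\in[0,r]^2:\ xy\le A(1-x/r)(1-y/r)\}.\tag{2}$$
Thus $K$ grows with $r$ and with $A$, its dilate $\lambda K$ has parameters $\lambda r$ and $\lambda^2A$, and $K(r,1)$ is a triangle. In counts and in comparisons with ideals, a region stands for the set of its cells.

**Lemma 2.** *Let $K=K(r,m)$, $\delta>0$ and $\hat\delta=\min\{\delta,1\}$.*

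*(a) $|K\setminus e^{-\delta/2}K|\ge\hat\delta A(1+\ln m)/12-2r$.*

*(b) If $\delta r\ge m$, each cone of $K\setminus e^{-\delta}K$ has at most $10\,\delta\hat\delta A$ cells.*

*Proof.* (a) The area of $K$ is
$$r^2\int_0^1\frac{1-s}{1+\mu s}\,ds\ \ge\ \frac A2\ln\Big(1+\frac m2\Big)\ \ge\ \frac{A(1+\ln m)}6 .$$
The first bound restricts to $s\le1/2$, and the second uses $1+m/2\ge\sqrt{2m}$. The number of cells in a downward closed subset of $[0,r]^2$ lies between its area minus $2r$ and its area. Now use $1-e^{-\delta}\ge\hat\delta/2$.

(b) Put $\lambda=2\delta$ and $\omega=1-e^{-\lambda}\le2\hat\delta$. Since $F(e^\delta c)\le e^\lambda F(c)$, our cells satisfy $e^{-\lambda}\le F\le1$. Hence column $z$ contains at most $1+\omega r/(1+\mu z/r)$ of them.

Let $(x,y)\le(x',y')$ be two such cells. Then $x'-x\le\omega r$. From $1+\mu F=(1+\mu x/r)(1+\mu y/r)$ and $F(x',y)\le1$ we also get
$$\int_x^{x'}\frac{dz}{1+\mu z/r}\le\frac r\mu\ln\frac{1+\mu}{1+\mu e^{-\lambda}}\le\frac{\lambda r}m .$$
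The last step is the weighted AM–GM inequality. For $\mu=0$ the conclusion is immediate.

Summing over the columns of a cone bounds its size by $1+2\omega r+\omega\lambda A$. The hypothesis gives $r\le\delta A$ and $1\le\hat\delta r$, so this is at most $9\delta\hat\delta A$. ∎

### C. The LCS algorithm

The *anti-diagonal order* sorts cells by $x+y$, then by $x$. Consider two adjacent anti-diagonals of length at least $p$. A cell of the later one comes at least $p$ positions after each of its two grid predecessors. So within such anti-diagonals, any $p$ consecutive cells can run simultaneously. We call this a *unit superstep*.

Put $\gamma=1/12000$ and $r_0=200p/\gamma$. If $n\le r_0$, use one superstep for each of the first and last $p-1$ anti-diagonals, and unit supersteps in between.

Otherwise, for $\nu\in\{n,n+1\}$ we schedule the triangle $x+y\le\nu$ as follows. Define
$$m(r)=\max\{1,\min\{r/r_0,\ \nu/r\}\}^{1/2},$$
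$$\rho_0=\nu,\qquad m_j=m(\rho_j),\qquad\delta_j=\frac{\gamma(1+\ln m_j)}p,\qquad\rho_{j+1}=e^{-\delta_j}\rho_j .$$
Let $K_j=K(\rho_j,m_j)$ and $A_j=\rho_j^2/m_j$. Let $J$ be the first index with $\rho_J\le r_0$. Since $\delta_{J-1}\le\gamma(1+\ln(\rho_{J-1}/r_0))$, we have $\rho_J\ge r_0/2$. Both $K_0$ and $K_J$ are triangles.

The function $\ln m$ is $\frac12$-Lipschitz in $\ln r$. Hence $A_{j+1}/A_j\in[e^{-5\delta_j/2},e^{-3\delta_j/2}]$ and $\delta_{j+1}\le\frac32\delta_j$. By (2),
$$e^{-2\delta_j}K_j\subseteq K_{j+1}\subseteq e^{-\delta_j/2}K_j,\qquad e^{-5\delta_j}K_j\subseteq K_{j+2}.\tag{3}$$
For $j\le J$ we have $\rho_j/m_j\ge r_0/2$, and so $\hat\delta_j\rho_j/m_j\ge100$. Lemma 2(a) then gives
$$|K_j\setminus K_{j+1}|-2p\ \ge\ \hat\delta_jA_j(1+\ln m_j)/24 .\tag{4}$$

Call an ideal *aligned* if its size is congruent to $p(p-1)/2$ modulo $2p$. For $0\le j\le J$, form an aligned ideal $C_j$ from $K_j$ by deleting fewer than $2p$ cells, namely the last ones of $K_j\setminus K_{j+1}$ in anti-diagonal order. Then $K_{j+1}\subseteq C_j\subseteq K_j$. The ideals $C_0$ and $C_J$ are prefixes of the anti-diagonal order.

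**Lemma 3.** *Let $j<J$, and let $D$ be an aligned ideal with $e^{-5\delta_j}K_j\subseteq D\subseteq K_{j+1}$. Then Lemma 1 applies to $C_j\setminus D$.*

*Proof.* The size of this band is a multiple of $2p$, and is at least the right side of (4). By Lemma 2(b), its cones have at most
$$250\,\delta_j\hat\delta_jA_j=\hat\delta_jA_j(1+\ln m_j)/(48p)$$
cells. ∎

By (3), we may take $D=C_{j+1}$. The triangle's schedule has three phases:

1. Compute the first $p-1$ anti-diagonals, one per superstep.
2. Complete $C_J$ by unit supersteps.
3. Compute $C_j\setminus C_{j+1}$ by Lemma 1, for $j=J-1,\dots,0$.

We run this schedule for $\nu=n+1$, and finish with the reflected, reversed schedule for $\nu=n$. Fewer than $4p$ cells lie between the two. They are consecutive in anti-diagonal order, and we compute them by unit supersteps.

**Theorem 1.** *For all $n\ge p\ge2$, this algorithm computes the LCS length in time $T^*$ and $S=O(p\log\log(n/p))$ supersteps. Without knowing $Z$ or $L$, it achieves*
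$$Q^\Sigma_p=O\Big(\frac{n^2}{LZ}+\frac{pn}L+pS\Big),\qquad Q_p^{\max}=O\Big(\frac{n^2}{pLZ}+\frac nL+S\Big).$$

*Proof.* **Balanced computation:** The two corners contribute idle time $p(p-1)$. Apart from them, only one unit superstep can be incomplete. So the idle time is below $p^2$, and $T=T^*$.

**Supersteps:** There are $O(p+r_0^2/p)=O(p)$ supersteps outside phase 3. The values of $\ln r\in[\ln r_0,\ln\nu]$ with $2^i\le1+\ln m(r)<2^{i+1}$ form at most two intervals of length $O(2^i)$. There $\ln\rho_j$ moves by at least $\gamma2^i/p$ per index. So each $i$ accounts for $O(p)$ indices, and $J=O(p\log\log(n/p))$.

**Balanced communication:** Store one value per diagonal $x-y$, so that $X_{x,y}$ overwrites $X_{x-1,y-1}$. Cells on equal or adjacent diagonals are comparable, so this is correct and free of races. Execute each task in the recursive quadrant order of [3], skipping cells outside it. An aligned block of suitable side $b=\Theta(Z)$ fits in cache and costs $O(b/L)$ misses.

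Let a task $P$ have half-perimeter $\sigma$. If $\sigma\le b$, it costs $O(\sigma/L+1)$ misses. Otherwise, recall that $P$ is a difference of two ideals, and an ideal splits at most one block on each diagonal of blocks. So $P$ meets at most $|P|/b^2+O(\sigma/b)$ blocks. In both cases the cost is $O(|P|/(LZ)+\sigma/L+1)$.

By Lemma 1, the half-perimeters in phase 3 sum to $O(\sum_j\rho_j)$. This is $O(pn)$ because $\delta_j\ge\gamma/p$. All other tasks are single cells. This proves the bound on $Q_p^\Sigma$.

In each superstep, give tasks of larger half-perimeter to processors with smaller accumulated half-perimeter. The accumulated totals then always differ by at most $2n$, which proves the bound on $Q_p^{\max}$. ∎

**Discussions:** The term $pS$ is one miss per task, and it is absorbed when $n/p\ge L^2$. If $Z\ge L^2$, the total is $O(n^2/(LZ))$ as soon as $n/p\ge Z$. The corresponding range in [1] is $n/p=\Omega(Z\log(pZ))$.

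## IV. A Lower Bound for Dataflow Schedules

**Lemma 4.** *Suppose at most $V$ cells lie in finished tasks. Among any $k$ running tasks, the smallest has at most $\frac{2V}k\big((1+n^2/V)^{1/k}-1\big)$ cells.*

*Proof.* Let $d(x)$ be the height of the finished ideal in column $x$, and put $a=V/n$. For a running task $P$, define
$$\alpha(P)=\sum_{\text{columns }x\text{ of }P}(d(x)+a),\qquad\lambda(P)=\sum_{\text{rows }y\text{ of }P}\ln\frac{y+a}{y-1+a}.$$
In column $x$, the task occupies rows $d(x)+1,\dots,d'(x)$ for some $d'(x)$. Telescoping gives $d'(x)+a\le(d(x)+a)e^{\lambda(P)}$. Hence $|P|\le\alpha(P)(e^{\lambda(P)}-1)$.

Running tasks share no row or column, so $\sum\alpha\le2V$ and $\sum\lambda\le\ln(1+n/a)$. The AM–GM inequality and the concavity of $\ln(e^\lambda-1)$ now bound the geometric mean of the $k$ sizes as claimed. ∎

**Theorem 2.** *A dataflow schedule with idle time at most $I<n^2$ has at least $\frac{p^2}{54}\big(\ln\ln(n^2/I)-3\big)$ tasks.*

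*Proof.* **Outline:** At all times, half of the processors are idle or running short tasks. On a doubly logarithmic clock, a short task lasts only $O(1/p)$.

**More details:** Put $u(\tau)=\ln(n^2/(p\tau))$ and $u_0=\ln(n^2/I)$. We may assume $u_0>12$. Consider the times $\tau$ with $12\le u(\tau)\le u_0$, under the measure $d\tau/(\tau u)=-d\ln u$. Their total measure is $\ln(u_0/12)$. They all satisfy $\tau\ge I/p$, so the idle periods of all processors together have measure at most $p/12$.

Put $k=\lfloor p/2\rfloor+1$ and $z=(u(\tau)+1)/k$. Call a task *short at $\tau$* if it is running and has at most $4\tau(e^z-1)$ cells. By Lemma 4 with $V=p\tau$, at most $k-1$ running tasks are not short. So at least $p/2$ processors are idle or running a short task.

A task that is short at $\tau$ ends before $u$ drops by more than
$$\ln\big(1+4(e^z-1)\big)\le\min\{z+\ln4,\ 4z\}\le\min\{2u/3,\ 9u/p\}.$$
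So $\ln u$ drops by at most $27/p$. The times at which a given task is short therefore have measure at most $27/p$. If there are $R$ tasks, then
$$27R/p+p/12\ge(p/2)\ln(u_0/12),$$
and the theorem follows. ∎

**Corollary 1.** *Let $0\le\epsilon\le1$, and let $M=\min\{1/\epsilon,n/p\}$ exceed a suitable constant. For time at most $(1+\epsilon)T^*$, the least number of supersteps is $\Theta(p\log\log M)$. The least number of tasks in a dataflow schedule is $\Theta(p^2\log\log M)$.*

*Proof.* The idle time is at most $\epsilon n^2+2p^2\le3n^2/M$, and a superstep has at most $p$ tasks. So Theorem 2 gives both lower bounds.

For the upper bounds put $b=\lfloor\epsilon n/(8p)\rfloor$. If $b=0$, then $n/p\le8M$ and Theorem 1 suffices. Otherwise apply Theorem 1 to the grid of $b\times b$ blocks, whose side is $\Theta(p/\epsilon)$. The time is at most $(n+b)^2/p+b^2p\le(1+\epsilon)n^2/p$. ∎

**Corollary 2.** *Suppose each barrier costs $\beta\ge1$, and $R=n^2/(p^2\beta)$ exceeds a suitable constant. Then the minimum of $T+\beta S$ is $n^2/p+\Theta(p\beta\log\log R)$.*

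*Proof.* For the upper bound, take $\epsilon=1/R$ in Corollary 1. Conversely, either $T-n^2/p\ge p\beta\sqrt R$, or Theorem 2 applies with $I=n^2/\sqrt R$. ∎

**Discussions:** For comparison, a pipeline of $p$ strips with $b$ equal blocks each has overhead about $n^2/b+\beta b$, which is at best of order $n\sqrt\beta$.

## V. The Leading Constant

In this section $p$ is fixed and $N=\ln n$. The *level* of a point is $\ln(xy)$. On the curve of level $h$ in $[1,n]^2$, the *abscissa* $\ln x$ ranges over $[\max\{0,h-N\},\min\{h,N\}]$. This interval has length
$$\ell(h)=\min\{h,2N-h\}.$$
Let $H(h)$ be the ideal of cells of level at most $h$. Summing column heights gives
$$|H(h)|\le(1+\ell(h))e^h\qquad(0\le h\le2N).\tag{5}$$

The *weight* of an interval of levels is $\int dh/(1+\ell(h))$ over it. Let $\Psi(n,I)$ be the weight of $[\ln I,2N]$, and zero if $I>n^2$. Then
$$\Psi=\begin{cases}\ln(1+\ln(n^2/I)),&n\le I\le n^2,\\ 2\ln(1+N)-\ln(1+\ln I),&I\le n.\end{cases}$$
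In particular, $\Psi$ is nondecreasing in $n$. Let $S(n,p,I)$ be the least number of supersteps with idle time less than $I$.

**Theorem 3.** *There are constants $c,C,p_0>0$ such that, for $p\ge p_0$ and $p^2\le I\le n^2$,*
$$(2p+c\sqrt p)\,\Psi(n,I)-O_p(1)\ \le\ S(n,p,I)\ \le\ (2p+C\sqrt p)\,\Psi(n,I)+O_p(1).$$
*In particular, time $T^*$ takes $(4p+\Theta(\sqrt p))\ln\ln n\pm O_p(1)$ supersteps.*

We may assume that $n$ is large in terms of $p$. Below, $k=\lfloor\sqrt p\rfloor$, and $\ell_0$ is a sufficiently large constant depending only on $p$.

### A. Lower bound

Fix a schedule with idle time less than $I$ and no empty superstep. Let $D_t$ be the ideal after superstep $t$, and put
$$h_t=\ln|D_t|,\qquad\Delta_t=h_t-h_{t-1},\qquad\ell_t=\ell(h_t),\qquad E_t=2\ln(8p(1+\ell_t)).$$
The first superstep has only one task, so $|D_1|<I$.

**Lemma 5.** *Let $p\ge2$ and $|D_t|\ge4pI$. If $\Delta_t\ge\ln2$, each processor computes in superstep $t$ a cell of level at least $h_t-E_t$, called its witness. The witnesses' abscissae differ pairwise by at least $\Delta_t-E_t$. Whatever the value of $\Delta_t$,*
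$$(p-1)\Delta_t\le\ell_t+pE_t.\tag{6}$$

*Proof.* If $\Delta_t<\ln2$, then (6) is trivial. Otherwise, every processor computes more than $|D_t|/(2p)-I\ge|D_t|/(4p)$ cells. By (5), $|H(h_t-E_t)|\le|D_t|/(4p)$. So witnesses exist.

The meet of witnesses with abscissae $z<z'$ has level at least $h_t-E_t-(z'-z)$. By (1), this level is at most $h_{t-1}$, which gives the spacing. All the abscissae lie in
$$[\max\{0,h_t-N\}-E_t,\ \min\{h_t,N\}],\tag{7}$$
and (6) follows. ∎

Now let $p$ be large. Call superstep $t$ *regular* if $|D_t|\ge4pI$ and $\ell_t\ge\ell_0$. We choose $\ell_0$ so that this implies $pE_t\le\ell_t/(2p)$. By (6), a regular superstep satisfies
$$\Delta_t=\frac{\ell_t}{p-3+\kappa_t}\quad\text{for some }\kappa_t\ge1.$$
We call $\kappa_t$ its *slack*. A *window* is a run of $3k$ consecutive regular supersteps whose levels $h_t$ are all at most $N$ or all at least $N$.

**Lemma 6.** *There is a constant $\theta\in(0,1)$ such that, for large $p$, every window has total slack greater than $\theta p$.*

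*Proof.* **Outline:** With little slack, the witnesses are almost evenly spaced and hardly move between supersteps. But their spacing must follow $\ell_t/p$, which changes. After about $\sqrt p$ supersteps these two requirements conflict.

**More details:** Suppose $\sum\kappa_t\le\theta p$, with $\theta\le1/100$. The implied constants below do not depend on $\theta$.

Within the window $|\ell_t-\ell_{t-1}|=\Delta_t$, so $\ell_t$ varies monotonically by a factor $1+O(p^{-1/2})$. Let $\Delta=\min\Delta_t$ and $E=\max E_t$ over the window. Then $\Delta_t\le1.1\Delta$ and $pE\le\Delta$. In particular, witnesses exist.

Let their abscissae be $z^t_1<\dots<z^t_p$, and write
$$z^t_{i+1}-z^t_i=g_t+\xi^t_i,\qquad g_t=\Delta_t-E>\Delta/2,\qquad\xi_i^t\ge0.$$
By (7),
$$\sum_i\xi^t_i\le\ell_t+pE-(p-1)\Delta_t=O(\kappa_t\Delta).\tag{8}$$
Also $z^t_p-z^t_1\ge(p-1)g_t=\ell_t-O(\kappa_t\Delta)$. By (7), the abscissae of supersteps $t$ and $t+1$ all lie in one interval of length $\ell_t+O(\Delta)$. So only $O(\kappa_t)$ of the $z^{t+1}_i$ lie outside $[z^t_1,z^t_p]$.

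*Step 1: witnesses hardly move.* Suppose $i<p$ and $z'=z^{t+1}_i\in[z^t_j,z^t_{j+1}]$. Let $q$ be the meet of witnesses $i$ and $i+1$ of superstep $t+1$. By (1), $q\in D_t$. Its abscissa is $z'$, and its level is at least $h_t-\xi_i^{t+1}$.

The cell $q$ cannot share a task with both witnesses $j$ and $j+1$ of superstep $t$. So one of them, say $c$ with abscissa $z$, has $q\wedge c\in D_{t-1}$. This follows from (1), or is trivial if $q\in D_{t-1}$.

The level of $q\wedge c$ is at least $h_t-E-\xi_i^{t+1}-|z-z'|$. Hence $|z-z'|\ge g_t-\xi^{t+1}_i$. It follows that $z'$ is within $\xi^t_j+\xi^{t+1}_i$ of the other end of $[z^t_j,z^t_{j+1}]$.

Let $d_i$ be the distance from $z_i^{t+1}$ to the nearest $z^t_j$, capped at $\Delta$. Gap $j$ contains $O(1+\xi^t_j/\Delta)$ new points, and $(1+\xi/\Delta)\min\{\Delta,\xi\}\le2\xi$. The point $i=p$ and the points outside all gaps contribute $O(\kappa_t\Delta)$. So (8) gives
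$$\sum_id_i=O\big((\kappa_t+\kappa_{t+1})\Delta\big).\tag{9}$$

*Step 2: the phase stays small.* Choose $a$ among the first $k$ supersteps and $b$ among the last $k$, with $\kappa_a,\kappa_b\le\theta p/k$. Let $\chi$ be the continuous piecewise linear function that interpolates $\chi(z^a_i)=i$ and has slope $1/g_a$ outside $[z_1^a,z_p^a]$. Then $0<\chi'\le1/g_a$, and (8) gives $\int(1/g_a-\chi')=O(\kappa_a)$.

Let $\|\cdot\|$ denote distance to the nearest integer, and put $G_t=\sum_i\|\chi(z^t_i)\|$. Then $G_a=0$.

New points with $d_i<\Delta/4$ have distinct nearest old points, and $\chi$ is $(2/\Delta)$-Lipschitz. Each other new point contributes at most $1/2\le2d_i/\Delta$ to $G_{t+1}$. By (9), $G_{t+1}\le G_t+O(\kappa_t+\kappa_{t+1})$. Hence $G_b=O(\theta p)$.

*Step 3: the phase must be large.* Since $k\le b-a\le3k$, we have $|\ell_b/\ell_a-1|=\Theta(p^{-1/2})$. For $t=a,b$,
$$g_t=(\ell_t/p)\big(1+O(\kappa_t/p)\big)=(\ell_t/p)\big(1+O(\theta p^{-1/2})\big).$$
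So for small $\theta$, the number $\zeta=|g_b/g_a-1|$ is $\Theta(p^{-1/2})$. Put $s=\lfloor1/(2\zeta)\rfloor=\Theta(\sqrt p)$. Then $\|sg_b/g_a\|\ge1/4$. For $i\le p-s$,
$$\chi(z^b_{i+s})-\chi(z^b_i)=\frac{sg_b}{g_a}+\frac{\xi^b_i+\dots+\xi^b_{i+s-1}}{g_a}-\int_{z^b_i}^{z^b_{i+s}}\Big(\frac1{g_a}-\chi'\Big).$$
Take distances to the integers and sum over $i$. Each gap is counted at most $s$ times, so
$$2G_b\ge(p-s)/4-O\big(s(\kappa_a+\kappa_b)\big)\ge p/8-O(\theta p).$$
For small $\theta$ this contradicts Step 2. ∎

*Proof of the lower bound in Theorem 3.* A regular superstep covers levels of weight at most $\Delta_t/(\ell_t-\Delta_t)=1/(p-4+\kappa_t)$. The function $\kappa/(p-4+\kappa)$ is increasing and subadditive. So by Lemma 6, a window covers weight at most
$$\frac1{p-4}\Big(3k-\sum_t\frac{\kappa_t}{p-4+\kappa_t}\Big)\le\frac{3k-\theta/2}{p-4}.$$
Thus windows spend at least $p+\theta\sqrt p/10$ supersteps per unit of weight, for large $p$.

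By (6), a superstep with $|D_t|\ge4pI$ and $\ell_t<\ell_0$ has $\Delta_t=O_p(1)$. Hence regular supersteps cover all levels from $\max\{\ln(4pI),\ell_0\}$ to $2N-O_p(1)$. This range has weight $\Psi-O_p(1)$. All but at most $6k$ regular supersteps can be grouped into disjoint windows.

So there are at least $(p+\theta\sqrt p/10)\Psi-O_p(1)$ regular supersteps, and they all end before half of the grid is computed. The reversed schedule gives as many again in the other half. ∎

### B. Upper bound

The next three lemmas hold for every $p\ge2$.

**Lemma 7.** *Let $D$ and $U$ be ideals, and let $b_1,\dots,b_p\in[1,n]^2$. Suppose $D$ contains all cells below $b_i\wedge b_j$ whenever $i\ne j$. Let $w$ be an integer with*
$$|U|\le w\le x(b_i)\,y(b_i)/4-|D|\quad\text{for all }i.$$
*Then one superstep with $p$ tasks of exactly $w$ cells extends $D$ to an ideal containing every cell of $U$ that lies below some $b_i$.*

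*Proof.* Let $R_i$ be the set of cells below $b_i$ and outside $D$. These sets are independent, because the smaller of two comparable cells from $R_i$ and $R_j$ would lie below $b_i\wedge b_j$. Also $|R_i|\ge w$. Start task $i$ with $R_i\cap U$, and add minimal remaining cells of $R_i$ until it has $w$ cells. ∎

We always take $w$ to be the even number in $\{|U|,|U|+1\}$, so aligned ideals stay aligned.

We will work in a subsquare $[1,n']^2$. For the rest of this section, $N$, $\ell$, $H$ and weights refer to that subsquare. An ideal $D$ of it is *$h$-ready* if it is aligned, contains $H(h)$, and has $|D|\le e^{h+\sqrt{\ell(h)}}$.

**Lemma 8.** *For large $n$ and $\nu\in\{n,n+1\}$, there are $n'=\Theta_p(n)$ with $n'\le n$, and a level $h^*$ with $2\ln n'-h^*\in[\ell_0,3\ell_0]$, with the following property. Every $h^*$-ready ideal can be extended to the ideal $C_0$ of Section III in $O_p(1)$ supersteps without idle time.*

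*Proof.* Let $j$ be the first index with $\ln m_j\ge\ell_0$. Then $j=O_p(1)$ and $\ln m_j\le2\ell_0$. Write $\delta=\delta_j$, so that $\gamma\ell_0/p\le\delta\le\ell_0/4$. Put
$$n'=\lfloor e^{-3\delta}\rho_j\rfloor,\qquad h^*=\ln A_j-8\delta .$$
Then $2\ln n'-h^*=\ln m_j+2\delta-o(1)$, which lies in the stated range.

Let $D$ be $h^*$-ready. Cells of $e^{-5\delta}K_j$ lie in the subsquare and have $xy\le e^{-10\delta}A_j$, so they belong to $D$.

For large $\ell_0$ we have $\sqrt{3\ell_0}\le3\delta$ and $\delta\ge1$. So cells of $D$ satisfy
$$xy\le e^{-5\delta}A_j\le e^{-4\delta}A_j(1-e^{-\delta})^2.$$
By (2) and (3), $D\subseteq e^{-2\delta}K_j\subseteq K_{j+1}$. Apply Lemma 3 to reach $C_j$, and continue as in Section III. ∎

**Lemma 9.** *Let $\ell=\ell(h')\ge\ell_0$, and put $g=\ell/(p+k)$, $\eta=\sqrt\ell$ and $h=h'-k(g-\eta)$. Every $h$-ready ideal can be extended to an $h'$-ready ideal in $k+1$ supersteps without idle time. The interval $[h,h']$ has weight at least $k/(p+3k)$.*

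*Proof.* For $v\in[h,h']$ we have $\ell/2\le\ell(v)\le\ell+kg\le2\ell$. So the weight is at least $k(g-\eta)/(1+\ell+kg)$. This tends to $k/(p+2k)$ as $\ell\to\infty$, which proves the last claim.

Put $z_i=\max\{0,h'-N\}+ig$ for $1\le i\le p$. For $v\in[h,h']$, let $b_i(v)$ be the point with abscissa $z_i$ and level $v+g$. These points lie in the subsquare, since $z_1\ge\max\{0,v+g-N\}$ and $z_p=\min\{h',N\}-kg\le\min\{v,N\}$.

Move $b_1(v)$ to the edge $y=n'$ and $b_p(v)$ to the edge $x=n'$. Three facts then hold:

- The meet $b_i(v)\wedge b_{i+1}(v)$ has abscissa $z_i$ and level $v$.
- Every other pairwise meet lies below one of these.
- Every cell of $H(v)$ lies below some $b_i(v)$.

For $v=h,\ h+(g-\eta),\ \dots,\ h'$ in turn, apply Lemma 7 to the points $b_i(v)$ with $U=H(v')$. Here $v'=v+g-\eta$ in the first $k$ supersteps, and $v'=h'$ in the last.

We claim that before each superstep, $D$ contains the cells below the meets and $|D|\le e^{v+g}/8$. Readiness gives this at first, because $\ell_0$ is large. By (5),
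$$pw\le p(2+2\ell)e^{v'}\le e^{v'+\eta}/16\le e^{v+g}/16 .$$
So Lemma 7 applies. After each of the first $k$ supersteps, $|D|\le e^{v'+\eta}/4\le e^{v'+g}/8$. The next meets have level $v'$ and lie below the current points $b_i(v)$, so the cells below them have been computed. This proves the claim.

The last superstep completes $H(h')$ and leaves $|D|\le e^{h'+\eta}$. ∎

*Proof of the upper bound in Theorem 3.* We schedule each half of the grid up to its ideal $C_0$, and join the halves as in Section III. The joint costs idle time less than $p$. So it suffices that each half has idle time at most $(I-p)/2$.

Start from the level $h'=h^*$ of Lemma 8. While $h'>\ell_0$ and $h'+\sqrt{\ell(h')}>\ln I$, replace $h'$ by the level $h$ of Lemma 9. Let $h_0$ be the final level. It satisfies $\ell(h_0)\ge\ell_0/2$.

All but the last of these intervals have total weight at most $\Psi(n',I)+O(1)$. Lemmas 8 and 9 therefore lead from any $h_0$-ready ideal to $C_0$, with no idle time, in at most
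$$\frac{(k+1)(p+3k)}k\,\Psi(n,I)+O_p(1)=\big(p+O(\sqrt p)\big)\Psi(n,I)+O_p(1)$$
supersteps. It remains to reach an $h_0$-ready ideal in $O_p(1)$ supersteps.

*Case 1: $h_0+\sqrt{\ell(h_0)}\le\ln I$.* One processor computes $H(h_0)$, enlarged by fewer than $2p$ cells to an aligned ideal. By (5), this ideal is ready, and the idle time is at most $I/4\le(I-p)/2$.

*Case 2: $h_0\le\ell_0$.* Let $U$ be $H(h_0)$, enlarged by at most one cell to an ideal of even size. Use $p-1+|U|$ supersteps of length one.

- Processor $y<p$ computes cell $(x,y)$ at time $x+y-1$.
- Processor $p$ starts at time $p$ and computes $U+(0,p-1)$ in a valid order.

Processor $p$ reaches column $x$ no earlier than time $x+p-1$, which is after $(x,p-1)$ is done. The result is an ideal that contains $U$ and has $p(p-1)/2+p|U|$ cells. It is ready by (5). The idle time is $p(p-1)/2\le(I-p)/2$. ∎

### C. Two processors

**Theorem 4.** *For $p=2$, the least number of supersteps in a schedule of time $T^*$ is $2\log_\phi\ln n+O(1)$, where $\phi=(1+\sqrt5)/2$.*

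*Proof.* **Lower bound:** Use Lemma 5 on the full grid, with $I=4$. Put $u_t=2\ln n-h_t$, with $u_t=0$ after the schedule ends. Let $|D_t|\ge32$ and $E=2\ln(16(1+u_t))$. We claim
$$u_{t-1}\le u_t+u_{t+1}+2E+\ln2.\tag{10}$$
This is trivial if $\Delta_t<\ln2$, and it follows from (6) if $\Delta_{t+1}<\ln2$.

Otherwise both supersteps have witnesses. Describe a cell by its depths $X=\ln(n/x)$ and $Y=\ln(n/y)$. The meet $q\in D_t$ of the two later witnesses has $X_q,Y_q\le u_{t+1}+E$. As in Step 1 of Lemma 6, some witness $c$ of superstep $t$ has $q\wedge c\in D_{t-1}$. Since $X_c+Y_c\le u_t+E$ and $u_{t+1}\le u_t$,
$$u_{t-1}\le\max\{X_q,X_c\}+\max\{Y_q,Y_c\}\le u_t+u_{t+1}+2E.$$
This proves (10).

Let $t_1$ be the first superstep with $|D_{t_1}|\ge n^2/2$, and iterate (10) backwards from it. A crude bound gives $\ln(1+u_{t_1-j})=O(j+1)$. Since $\sum_j j\phi^{-j}$ converges, $u_{t_1-j}=O(\phi^j)$.

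The iteration continues until $|D_t|<32$, where $u_t\ge2\ln n-\ln32$. Hence $t_1\ge\log_\phi\ln n-O(1)$. The reversed schedule doubles the count.

**Upper bound:** By Lemma 8, it suffices to reach an $h^*$-ready ideal in $\log_\phi N+O(1)$ supersteps, with idle time only at cell $(1,1)$.

Put $u^*=2N-h^*$. Choose $\alpha$ so that $\alpha+\alpha\phi+10=u^*$; it is large because $\ell_0$ is. Define
$$v_j=\min\{\alpha\phi^j+5,\ N\},\qquad W_j=n'^2e^{-v_j}.$$
Then $v_{j-1}+v_{j-2}\ge v_j+5$. Let $s_j$ be the point whose coordinates are $n'e^{-v_j}$ and $n'e^{-v_{j-1}}$, with the even index giving $x$.

The point $s_1$ has level $h^*$. Let $j_0$ be the first index with $s_{j_0}=(1,1)$, so $j_0=\log_\phi N+O(1)$. The numbers $W_j$ fall by a factor at least 2 until the cap is reached, which gives $\sum_{j<i\le j_0}W_i\le3W_j$.

First compute cell $(1,1)$. For $j=j_0,\dots,1$, apply Lemma 7 to the points $(x(s_j),n')$ and $(n',y(s_j))$. Their meet is $s_j$, and both have $xy\ge W_j$.

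- For $j\ge2$, let $U$ be the ideal below $s_{j-1}$. This point shares a coordinate with $s_j$, so all of $U$ gets computed. Also $|U|\le e^{-5}W_j$.
- For $j=1$, let $U=H(h^*)$. Each of its cells lies below one of the two points. By (5), $|U|\le(1+u^*)e^{-v_0}W_1\le e^{-5}W_1$.

So $w\le W_j/100$ and $|D|\le1+6W_j/100$ at each stage, and Lemma 7 applies. The final ideal is aligned and contains $H(h^*)$. Since $W_2=e^{h^*+5}$, it has $O((1+u^*)e^{h^*})$ cells. It is therefore $h^*$-ready. ∎

## VI. Concluding Remarks

**More Related Works:** Growing the pieces geometrically to shorten the start-up of a pipeline is an old idea in lot streaming [12], and the corner refinement of [1] is its closest relative on this grid. Here the front also bends, so that the growth ratio itself can be large. Our cache analysis is the usual volume and boundary argument [3], [11], and the linear-space storage is standard.

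Krusche and Tiskin [13] and Tiskin [14] use algebraic properties of LCS to obtain $O(n^2/p)$ time with far fewer than $p$ supersteps. Their algorithms do not evaluate the grid cell by cell, so our lower bounds do not apply to them.

**Conclusions:** Perfect balance on the LCS grid costs a factor $\Theta(\log\log(n/p))$ in synchronization over the coarse $p$-way partition, and this factor is unavoidable for large $n/p$. The results are asymptotic. We have not optimized the constants of Section III or run experiments, and we claim no cache bound for the schedules of Section V. We leave open the constant in the $\sqrt p$ term, the exact rate for each $p\ge3$, and the effect of recomputation.
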